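\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[body={14cm,22cm},centering]{geometry}
\usepackage[tiny]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{\large A short proof of the optimal entry-exit rule with\\ implementation delay under geometric Brownian motion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
A firm may enter a project once and leave it once, and both decisions take effect after the same fixed delay. The price is a geometric Brownian motion, the discount rate is positive, and the costs are constants of arbitrary sign. Zhang found optimal decision times and the maximal expected present value by means of viscosity solutions and an analysis of six cases. We give a short, self-contained proof of his theorem in all cases. One inequality, applied twice, proves optimality, and one application of the intermediate value theorem produces the entry triggers, whether there is one or there are two. No optimal stopping theory or stochastic calculus is needed. In the case of two triggers, we also prove that the equations defining them have only one ordered positive solution.\\
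\noindent\textit{Key Words}: entry decision time; exit decision time; implementation delay; Green function\\
\noindent\textit{Mathematics Subject Classification (2020)}: 60G40; 91B06
\end{abstract}

\section{Introduction}\label{intro}

A firm can pay an entry cost to start a project. The project then earns a random price less a running cost, until the firm pays an exit cost and ends it. When should the firm decide to enter, and when should it decide to exit?

The classical model, in which decisions take effect at once, is due to Dixit \cite{Dix}. Lags between a decision and its implementation were studied by Bar-Ilan and Strange \cite{BS} and by {\O}ksendal \cite{Ok}, among others.

In \cite{Zh}, Zhang solved the problem with one entry, one exit and a fixed delay, for a geometric Brownian price and constant costs of arbitrary sign. He showed that there can be two entry triggers when the entry and exit costs have a negative sum. His proof solves two nested stopping problems through viscosity solutions, smooth fit and results on the shape of exercise regions, the second problem in six cases. It then joins the two solutions by the Meyer--It\^o formula, localization and uniform integrability.

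The individual stopping problems can also be approached by general methods: the martingale method of Beibel and Lerche \cite{BL}, the concave majorants of Dayanik and Karatzas \cite{DK}, or the variational inequalities of Lamberton and Zervos \cite{LZ} and Johnson \cite{Jo}. In \cite{ZOD}, Zervos \textit{et al.}\ solved a related problem, with repeated switching at positive costs, by quasi-variational inequalities.

The work closest to ours represents value functions through the Green kernel \cite{Sa,MS,CCMS}. In particular, Crocce and Mordecki \cite{CM} treated nonnegative rewards for one-dimensional diffusions. They relied on Dynkin's characterization of the value function and constructed the continuation region by an iterative enlargement. Our condition \eqref{e:wait} is a form of the conditions in their Theorem 2.1. We also borrow the practice of writing lump sums as perpetual flows, used systematically by Boyarchenko and Levendorski\u{\i} \cite{BoL}, and the removal of a delay by conditioning \cite{Ok}.

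In this paper, we prove Zhang's theorem under his assumptions, without using any of the results just mentioned. The theorem is his, and our contribution is the proof, which has three steps. First, we write the payoff as a sum of two flows, one started by the entry decision and the other by the exit decision. Second, we find for each flow an interval of prices in which the firm should wait. For entry, a single construction gives the triggers together with the inequalities they must satisfy, whatever the sign of the sum of the costs. Third, we apply an elementary inequality twice. The inequality allows a random starting time, so no further argument is needed to join entry and exit. From probability we use only the Gaussian increments and the strong Markov property of Brownian motion, and the uniqueness theorem for Fourier transforms.

Section \ref{Green} contains two formulas for discounted flows, and Section \ref{Ineq} contains the inequality. Section \ref{Model} states the problem. Section \ref{Main} solves it (Theorem \ref{t:main}).

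\section{Some results concerning geometric Brownian motion}\label{Green}

Throughout, $B$ is a standard Brownian motion with respect to a filtration $\{\mathscr F_t\}_{t\ge0}$ that satisfies the usual conditions, and
\begin{equation}\label{e:price}
P(t)=p\exp\big((\mu-\tfrac12\sigma^2)t+\sigma B(t)\big),\qquad \mu\in\mathbb R,\quad \sigma,p>0.
\end{equation}
We write $\E^p$ to record the initial price. Stopping times may be infinite, $\inf\emptyset=\infty$, and any term with the factor $e^{-r\tau}$ is zero on $\{\tau=\infty\}$.

In this section and the next, $r>\max\{\mu,0\}$. Define $\lambda_1<\lambda_2$ by
\begin{equation}\label{e:roots}
r-\mu\lambda-\tfrac12\sigma^2\lambda(\lambda-1)=\tfrac12\sigma^2(\lambda-\lambda_1)(\lambda_2-\lambda),
\end{equation}
and put $\theta:=\lambda_2-\lambda_1$ and $c:=2/(\sigma^2\theta)$. Evaluating \eqref{e:roots} at $0$ and $1$ gives $\lambda_1<0$, $\lambda_2>1$ and
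\begin{equation}\label{e:ratio}
\frac{r-\mu}{r}=\frac{\lambda_1-1}{\lambda_1}\cdot\frac{\lambda_2-1}{\lambda_2}.
\end{equation}

A \emph{flow} is a Borel function $f$ on $(0,\infty)$ such that $f(y)/(1+y)$ is bounded. For a stopping time $\tau$, set
\[
R_\tau f(p):=\E^p\Big[\int_\tau^\infty e^{-rt}f(P(t))\dd t\Big],\qquad Rf:=R_0f.
\]
Since $\E^p[P(t)]=pe^{\mu t}$, these integrals converge absolutely, and $R$ maps the flow $y\mapsto y-k$ to $p/(r-\mu)-k/r$. The next lemma is classical.

\begin{lemma}\label{l:green}
For every flow $f$ and every stopping time $\tau$,
\begin{gather}
R_\tau f(p)=\E^p\big[e^{-r\tau}Rf(P(\tau))\big],\label{e:markov}\\
Rf(p)=c\,p^{\lambda_1}\int_0^p f(y)y^{-\lambda_1-1}\dd y+c\,p^{\lambda_2}\int_p^\infty f(y)y^{-\lambda_2-1}\dd y.\label{e:green}
\end{gather}
\end{lemma}
\begin{proof}
Formula \eqref{e:markov} is the strong Markov property. Each side of \eqref{e:green} is the integral of $f$ against a finite positive measure on $(0,\infty)$. For $f(y)=y^\lambda$ with $\lambda\in i\mathbb R$, the two sides are
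\[
\frac{p^\lambda}{r-\mu\lambda-\frac12\sigma^2\lambda(\lambda-1)}\qquad\text{and}\qquad
c\,p^\lambda\Big(\frac1{\lambda-\lambda_1}+\frac1{\lambda_2-\lambda}\Big),
\]
which agree by \eqref{e:roots}. So the two measures have the same Fourier transform in the variable $\log y$, and hence coincide.
\end{proof}

\section{A useful inequality}\label{Ineq}

We call an open interval $D\subset(0,\infty)$, possibly empty, a \emph{waiting interval} for a flow $f$ if, with $D^c:=(0,\infty)\setminus D$,
\begin{equation}\label{e:wait}
f\ge0\ \text{ on }D^c,\qquad R(f\one_D)=0\ \text{ on }D^c,\qquad R(f\one_D)\le0\ \text{ on }D.
\end{equation}
For $\rho=0$, the following is a Green kernel verification theorem of the kind found in \cite{MS,CCMS,CM}.

\begin{theorem}\label{t:ineq}
Let $D$ be a waiting interval for a flow $f$. For all stopping times $\rho\le\tau$,
\[
R_\tau f\le R_\rho(f\one_{D^c}),
\]
with equality if $\tau=\inf\{t>\rho:P(t)\notin D\}$.
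\end{theorem}
\begin{proof}
Write $R_\tau f=R_\tau(f\one_D)+R_\tau(f\one_{D^c})$. The first term is at most $0$ by \eqref{e:markov} and \eqref{e:wait}. The second is at most $R_\rho(f\one_{D^c})$ because $f\one_{D^c}\ge0$. For the stated $\tau$ both bounds are attained, since $P(\tau)\in D^c$ on $\{\tau<\infty\}$ and $P(t)\in D$ for $\rho<t<\tau$.
\end{proof}

\section{The model}\label{Model}

The model is that of \cite{Zh}. The price is \eqref{e:price}, the discount rate is $r>0$ and the delay is $\delta\ge0$. The running cost $C$, the entry cost $K_I$ and the exit cost $K_O$ are arbitrary real numbers. The firm chooses stopping times $\tau_I\le\tau_O$, its entry and exit decision times, and receives
\[
\Pi(p;\tau_I,\tau_O):=\E^p\Big[\int_{\tau_I+\delta}^{\tau_O+\delta}e^{-rt}(P(t)-C)\dd t-e^{-r(\tau_I+\delta)}K_I-e^{-r(\tau_O+\delta)}K_O\Big].
\]
The problem is to compute the maximal expected present value
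\begin{equation}\label{e:J}
J(p):=\sup_{\tau_I\le\tau_O}\Pi(p;\tau_I,\tau_O)
\end{equation}
and to find a pair that attains it.

\section{An optimal entry-exit decision}\label{Main}

If $r\le\mu$, then $\int_\delta^\infty e^{-rt}\E^p[P(t)]\dd t=\infty$, while the discounted costs are bounded. Hence $\tau_I=0$, $\tau_O=\infty$ is optimal and $J\equiv\infty$.

From now on $r>\mu$. Put
\[
\gamma:=e^{(\mu-r)\delta},\qquad a:=e^{-\mu\delta}(C+rK_I),\qquad b:=e^{-\mu\delta}(C-rK_O),
\]
so that $b>a$ if and only if $K_I+K_O<0$. We first express the payoff through the flows
\[
h(y):=y-a,\qquad g(y):=b-y.
\]

\begin{lemma}\label{l:flows}
For all $\tau_I\le\tau_O$, we have $\Pi(p;\tau_I,\tau_O)=\gamma\big(R_{\tau_I}h(p)+R_{\tau_O}g(p)\big)$.
\end{lemma}
\begin{proof}
As $e^{-rs}=\int_s^\infty re^{-rt}\dd t$, the random variable in the definition of $\Pi$ equals
\[
\int_{\tau_I+\delta}^\infty e^{-rt}\big(P(t)-e^{\mu\delta}a\big)\dd t-\int_{\tau_O+\delta}^\infty e^{-rt}\big(P(t)-e^{\mu\delta}b\big)\dd t.
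\]
Since $\E^p[P(t+\delta)\mid\mathscr F_t]=e^{\mu\delta}P(t)$, the first integral has expectation
\[
\int_0^\infty e^{-r(t+\delta)}\,\E^p\big[\one_{\{\tau_I\le t\}}\big(P(t+\delta)-e^{\mu\delta}a\big)\big]\dd t=\gamma R_{\tau_I}h(p).
\]
In the same way, the second has expectation $-\gamma R_{\tau_O}g(p)$.
\end{proof}

We turn to the exit decision. Define
\[
p_O:=\frac{\lambda_2-1}{\lambda_2}\max\{b,0\},\qquad A:=\frac{\gamma\,p_O^{1-\lambda_1}}{\lambda_1(\mu-r)}.
\]
If $C\le rK_O$, then $p_O=A=0$. If $C>rK_O$, then $0<p_O<b$ and, by \eqref{e:ratio},
\begin{equation}\label{e:pO}
p_O=\frac{\lambda_1}{\lambda_1-1}(r-\mu)\frac br=e^{-\mu\delta}\frac{\lambda_1}{\lambda_1-1}(r-\mu)\Big(\frac Cr-K_O\Big).
\end{equation}
For the rest of the paper, $f$ denotes the flow
\[
f(y):=h(y)+g(y)\one_{\{y\le p_O\}}=\begin{cases}b-a,&y\le p_O,\\ y-a,&y>p_O.\end{cases}
\]

\begin{lemma}\label{l:exit}
The interval $(p_O,\infty)$ is a waiting interval for $g$. Moreover, the function $W:=\gamma Rf$ is given on $(0,\infty)$ by
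\begin{equation}\label{e:W}
W(p)=\begin{cases}L:=\gamma(b-a)/r=-e^{-r\delta}(K_I+K_O),&p\le p_O,\\[1ex]
w(p):=Ap^{\lambda_1}+\dfrac{\gamma p}{r-\mu}-\dfrac{\gamma a}{r},&p\ge p_O.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
If $b\le0$, then $p_O=0$, $g\le0$ and $f=h$, and both claims are clear. Let $b>0$.

\noindent1. The definition of $p_O$ gives $\int_{p_O}^\infty(b-y)y^{-\lambda_2-1}\dd y=0$. Fix $p$ and put $\kappa(y):=\min\{(y/p)^\theta,1\}$. Then \eqref{e:green} yields
\[
R(g\one_{(p_O,\infty)})(p)=c\,p^{\lambda_2}\int_{p_O}^\infty\big(\kappa(y)-\kappa(b)\big)(b-y)y^{-\lambda_2-1}\dd y.
\]
The integrand is nonpositive because $\kappa$ is nondecreasing, and it vanishes if $p\le p_O$. As $g>0$ on $(0,p_O]$, this proves \eqref{e:wait}.

\noindent2. By Step 1, $R(g\one_{(0,p_O]})(p)=Rg(p)=b/r-p/(r-\mu)$ for $p\le p_O$. By \eqref{e:pO}, its value at $p_O$ is $p_O/(\lambda_1(\mu-r))$. On $[p_O,\infty)$ it is a constant multiple of $p^{\lambda_1}$ by \eqref{e:green}, so there it equals $Ap^{\lambda_1}/\gamma$. Adding $Rh(p)=p/(r-\mu)-a/r$ gives \eqref{e:W}.
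\end{proof}

Next comes the entry decision. If $a\le p_O$, then $f\ge0$, and the empty set is a waiting interval for $f$. The following lemma covers all other cases.

\begin{lemma}\label{l:entry}
Let $a>p_O$. Then $f$ has a waiting interval $(u,v)$ with $0\le u<a<v<\infty$ such that the integrals $I_j:=\int_u^vf(y)y^{-\lambda_j-1}\dd y$ satisfy the following.
\begin{enumerate}[{\rm(i)}]
\item If $b\le a$, then $u=0$ and $I_1=0$.
\item If $b>a$, then $0<u<p_O$ and $I_1=I_2=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $0\le x\le z$, define
\[
\Delta(x,z):=\int_x^z(y^\theta-x^\theta)f(y)y^{-\lambda_2-1}\dd y.
\]
The integrand is dominated by $|f(y)|y^{-\lambda_1-1}$, which is integrable near $0$, so $\Delta$ is continuous. Writing $y^\theta-x^\theta=\int_x^y\theta s^{\theta-1}\dd s$ and using Fubini's theorem, we get
\begin{equation}\label{e:slope}
\partial_x\Delta(x,z)=-\theta x^{\theta-1}\int_x^zf(y)y^{-\lambda_2-1}\dd y,\qquad 0<x<z.
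\end{equation}

Consider the continuous function $F(z):=\min_{0\le x\le a}\Delta(x,z)$ on $[a,\infty)$. Since $f(y)=y-a$ for $y>p_O$, we have
\[
F(a)\le\Delta(p_O,a)<0,\qquad F(z)\ge F(a)+\Delta(a,z)\to\infty\quad(z\to\infty).
\]
Choose $v>a$ with $F(v)=0$, and then $u\in[0,a]$ with $\Delta(u,v)=0$. Clearly $\Delta(x,v)>0$ for $a\le x<v$. Thus $u<a$ and
\begin{equation}\label{e:min}
\Delta(x,v)\ge0=\Delta(u,v)\qquad\text{for all }x\in[0,v].
\end{equation}

\noindent2. Suppose that $u=0$. Then $I_1=\Delta(0,v)=0$. Also $b\le a$: otherwise the integral in \eqref{e:slope} would tend to $+\infty$ as $x\downarrow0$, and $\Delta(\cdot,v)$ would be strictly decreasing near $0$, contrary to \eqref{e:min}.

Suppose that $u>0$. Then the minimum in \eqref{e:min} is interior, so $I_2=0$ by \eqref{e:slope}, and $I_1=\Delta(u,v)+u^\theta I_2=0$. Consequently
\[
\int_u^v(y^\theta-a^\theta)f(y)y^{-\lambda_2-1}\dd y=I_1-a^\theta I_2=0.
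\]
This integrand is positive for $y>p_O$, $y\ne a$, so it must be negative somewhere in $(u,p_O]$. This forces $u<p_O$ and $b>a$. We have proved (i) and (ii).

\noindent3. Let $D:=(u,v)$. By Step 2 and $v>a$, we have $f\ge0$ on $D^c$. By \eqref{e:green},
\[
R(f\one_D)(p)=\begin{cases}c\,p^{\lambda_2}I_2,&0<p\le u,\\
c\,p^{\lambda_1}\big(I_1-\Delta(p,v)\big),&u<p<v,\\
c\,p^{\lambda_1}I_1,&p\ge v,\end{cases}
\]
where the first line is absent if $u=0$. So Step 2 and \eqref{e:min} give \eqref{e:wait}.
\end{proof}

\begin{remark}
The function $\Delta$ has a meaning in the picture of \cite{DK}, where $x^{-\lambda_1}W(x)$ is plotted against $x^\theta$. There $\gamma c\,\Delta(x,z)$ is the height, above the graph at $x$, of the tangent drawn at $z$.
\end{remark}

We can now prove Zhang's theorem. The formula for $w$ in \eqref{e:W} is used below for all positive arguments.

\begin{theorem}\label{t:main}
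Let $r>\max\{\mu,0\}$. The supremum in \eqref{e:J} is attained by the entry decision time $\tau_I^*$ given below and the exit decision time
\[
\tau_O^*:=\inf\{t>\tau_I^*:P(t)\le p_O\},
\]
which is $+\infty$ if $C\le rK_O$.
\begin{enumerate}[{\rm(i)}]
\item If $a\le p_O$, then $\tau_I^*=0$ and $J=W$.

\item If $a>p_O$ and $K_I+K_O\ge0$, then $\tau_I^*=\inf\{t>0:P(t)\ge p_I\}$, where $p_I$ is the largest positive root of
\begin{equation}\label{e:one}
A(\lambda_2-\lambda_1)z^{\lambda_1}+\frac{\gamma(\lambda_2-1)}{r-\mu}z-\frac{\lambda_2\gamma a}{r}=0.
\end{equation}
For $C\le rK_O$ this root is $e^{-\mu\delta}\frac{\lambda_2}{\lambda_2-1}(r-\mu)(\frac Cr+K_I)$. The value is
\[
J(p)=\begin{cases}B_0p^{\lambda_2},&p<p_I,\\ w(p),&p\ge p_I,\end{cases}\qquad
B_0:=\frac{\lambda_1}{\lambda_2}Ap_I^{\lambda_1-\lambda_2}+\frac{\gamma\,p_I^{1-\lambda_2}}{\lambda_2(r-\mu)}.
\]

\item If $a>p_O$ and $K_I+K_O<0$, then the system
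\begin{equation}\label{e:two}
\left\{\begin{aligned}
\lambda_2Lx^{-\lambda_1}&=z^{-\lambda_1}\big(\lambda_2w(z)-zw'(z)\big),\\
-\lambda_1Lx^{-\lambda_2}&=z^{-\lambda_2}\big(zw'(z)-\lambda_1w(z)\big)
\end{aligned}\right.
\end{equation}
has exactly one solution $(x,z)=(p_I^{(1)},p_I^{(2)})$ with $0<x<z$, and
\[
\tau_I^*=\inf\{t>0:P(t)\le p_I^{(1)}\text{ or }P(t)\ge p_I^{(2)}\}.
\]
The value is
\[
J(p)=\begin{cases}L,&p\le p_I^{(1)},\\ B_1p^{\lambda_1}+B_2p^{\lambda_2},&p_I^{(1)}<p<p_I^{(2)},\\ w(p),&p\ge p_I^{(2)},\end{cases}
\]
where $B_1:=\lambda_2L\,(p_I^{(1)})^{-\lambda_1}/\theta$ and $B_2:=-\lambda_1L\,(p_I^{(1)})^{-\lambda_2}/\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $D:=\emptyset$ in case (i), and otherwise let $D:=(u,v)$ be the interval of Lemma \ref{l:entry}. Apply Theorem \ref{t:ineq} first to $g$ and $(p_O,\infty)$ with $\rho=\tau_I$, and then to $f$ and $D$ with $\rho=0$. For all $\tau_I\le\tau_O$, this gives
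\[
R_{\tau_I}h+R_{\tau_O}g\;\le\;R_{\tau_I}h+R_{\tau_I}(g\one_{(0,p_O]})\;=\;R_{\tau_I}f\;\le\;R(f\one_{D^c}).
\]
Equality holds throughout for $\tau_I^*:=\inf\{t>0:P(t)\notin D\}$ and the corresponding $\tau_O^*$. By Lemma \ref{l:flows}, this pair is optimal and $J=\gamma R(f\one_{D^c})$. In particular, $J=W$ on $D^c$ by \eqref{e:wait}. This proves (i). In the other two cases it remains to compute $u$, $v$ and the values of $J$ on $(u,v)$.

\noindent2. Define the continuous functions
\[
M(x):=\gamma c\int_0^xf(y)y^{-\lambda_1-1}\dd y,\qquad N(x):=\gamma c\int_x^\infty f(y)y^{-\lambda_2-1}\dd y.
\]
By \eqref{e:green},
\begin{equation}\label{e:inside}
J(p)=M(u)p^{\lambda_1}+N(v)p^{\lambda_2}\qquad\text{for }u<p<v.
\end{equation}
Formula \eqref{e:green} also gives $W=Mx^{\lambda_1}+Nx^{\lambda_2}$. For $x\ne p_O$ we have $M'x^{\lambda_1}+N'x^{\lambda_2}=0$, and hence $xW'=\lambda_1Mx^{\lambda_1}+\lambda_2Nx^{\lambda_2}$. Therefore
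\begin{equation}\label{e:MN}
\theta M=x^{-\lambda_1}(\lambda_2W-xW'),\qquad\theta N=x^{-\lambda_2}(xW'-\lambda_1W)\qquad(x\ne p_O).
\end{equation}

\noindent3. In case (ii), Lemma \ref{l:entry} gives $u=0$ and $M(v)=0$. By \eqref{e:W} and \eqref{e:MN}, the left side of \eqref{e:one} equals $\theta z^{\lambda_1}M(z)$ for $z>p_O$. As $M$ is strictly increasing on $[a,\infty)$, the largest root of \eqref{e:one} is $v$. Finally, $M(v)=0$ gives $N(v)=v^{1-\lambda_2}w'(v)/\lambda_2=B_0$, and (ii) follows from \eqref{e:inside}.

\noindent4. In case (iii), Lemma \ref{l:entry} gives $0<u<p_O<v$, $M(u)=M(v)$ and $N(u)=N(v)$. By \eqref{e:W}, \eqref{e:MN} and continuity, the left sides of \eqref{e:two} are $\theta M(x)$ and $\theta N(x)$ for $x\le p_O$, and the right sides are $\theta M(z)$ and $\theta N(z)$ for $z\ge p_O$. So $(u,v)$ solves \eqref{e:two}, and the coefficients in \eqref{e:inside} are $\lambda_2Lu^{-\lambda_1}/\theta$ and $-\lambda_1Lu^{-\lambda_2}/\theta$, as claimed.

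Only uniqueness is left. By \eqref{e:pO}, the second equation of \eqref{e:two} reads $(b-a)(z/x)^{\lambda_2}=bz/p_O-a$. It holds with $0<x<z$ exactly when $z>p_O$ and
\[
x=\xi(z):=z\Big(\frac{b-a}{bz/p_O-a}\Big)^{1/\lambda_2}.
\]
The first equation then becomes $\Gamma(z):=\theta M(z)-\lambda_2L\,\xi(z)^{-\lambda_1}=0$. Differentiating the second equation, $-\lambda_1L\,\xi^{-\lambda_2}=\theta N$, gives $\lambda_1\lambda_2L\,\xi^{-\lambda_2-1}\xi'=\theta N'$. Hence, for $z>p_O$,
\[
\Gamma'(z)=\theta\big(M'(z)+\xi(z)^\theta N'(z)\big)=\theta\gamma c\,(z-a)\,z^{-\lambda_2-1}\big(z^\theta-\xi(z)^\theta\big),
\]
which has the sign of $z-a$. Also $\Gamma(p_O)=0$, because $\xi(p_O)=p_O$. Thus $\Gamma$ is negative on $(p_O,a]$ and strictly increasing on $[a,\infty)$, and $v$ is its only zero in $(p_O,\infty)$.
\end{proof}

\begin{remark}
In the arXiv version of \cite{Zh}, the entry problem is divided into cases (i)--(vi). Our case (i) consists of his cases (i), (iii) and (v). Our case (ii) consists of his cases (ii) and (iv). Our case (iii) is his case (vi), and \eqref{e:two} is his matrix equation written row by row. There that equation is obtained as a necessary condition on the triggers. Step 4 shows that it determines them.
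\end{remark}

Zhang states his conclusion as $J=H$, where $H$ is the value of the second of the two auxiliary problems
\begin{align*}
G(p)&:=\sup_\tau\E^p\Big[\int_0^\tau e^{-rt}(P(t)-C)\dd t-e^{-r\tau}(l_1P(\tau)+l_0)\Big],\\
H(p)&:=\sup_\tau\E^p\big[e^{-r\tau}\big(G(P(\tau))-k_1P(\tau)-k_0\big)\big],
\end{align*}
with $k_1=-l_1=(1-\gamma)/(r-\mu)$, $k_0=(\gamma a-C)/r$ and $l_0=(C-\gamma b)/r$. We did not need these problems, but their solutions follow at once.

\begin{corollary}
Let $r>\max\{\mu,0\}$. Then $G(p)=W(p)+k_1p+k_0$ and $H=J$. The two suprema are attained at $\inf\{t>0:P(t)\le p_O\}$ and at $\tau_I^*$, respectively.
\end{corollary}
\begin{proof}
By \eqref{e:markov}, the expectation in $G$ equals $p/(r-\mu)-C/r+\gamma R_\tau g(p)$, which is $k_1p+k_0+\gamma Rh(p)+\gamma R_\tau g(p)$. Theorem \ref{t:ineq} with $\rho=0$ and Lemma \ref{l:exit} give the claims about $G$. The expectation in $H$ is therefore $\E^p[e^{-r\tau}W(P(\tau))]=\gamma R_\tau f(p)$. By Theorem \ref{t:ineq}, its maximum is $\gamma R(f\one_{D^c})(p)=J(p)$, attained at $\tau_I^*$.
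\end{proof}

\begin{example}
The numerical example in \cite{Zh} has $r=0.2$, $\mu=0.1$, $\sigma=0.3$, $\delta=1$, $C=10$, $K_I=-20$ and $K_O=10$. Here $p_O\approx2.668$, $a\approx5.429$ and $b\approx7.239$, so case (iii) of Theorem \ref{t:main} applies. The single equation $\Gamma(z)=0$ has the root $p_I^{(2)}\approx6.946$, and then $p_I^{(1)}=\xi(p_I^{(2)})\approx1.961$. These agree with the triggers reported there.
\end{example}

\end{document}
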